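# Adaptation to the error law and its phase transition in sparse regression with arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which robust regression estimator is best depends on the error law, and in high dimensions the residuals do not reproduce that law. We determine when it can be left unknown at no cost, whatever the design. We consider $k$-sparse regression with $n/p\to\delta$, $k/p\to\epsilon$ and in-sample prediction loss. The errors are i.i.d. Their law belongs to a compact, possibly infinite-dimensional, family of centered laws with a bounded moment of order above two and characteristic functions without real zeros. We find a sharp phase transition at $\delta=1+\epsilon$. If $\delta>1+\epsilon$, three things are possible uniformly over all designs and sparse signals: estimating the error law consistently, matching the best of subexponentially many given estimators, and attaining the minimax risk of an oracle who knows the error law. In the last two, the competitors receive responses with an arbitrarily small amount of added Gaussian noise. None is needed when selecting among uniformly Lipschitz estimators such as the LASSO. If $\delta<1+\epsilon$, all three are impossible for an explicit design and a family of two laws. The procedures are not claimed to be computationally efficient.

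*MSC2020 subject classifications.* Primary 62J05, 62C20; secondary 62G35.

*Key words and phrases.* Adaptive estimation, fixed design, minimax, phase transition, robust.

## 1. Introduction

### 1.1. Motivation

We observe

$$y=X\beta+w,\tag{1.1}$$

where $X\in\mathbb R^{n\times p}$ is known, $\beta$ has at most $k$ nonzero entries, and the errors $w_i$ are i.i.d. with law $F$. For i.i.d. Gaussian $X$, Huang [14] computed the limiting risks of $l_1$-penalized least absolute deviation (LAD) and Huber regression as $n/p\to\delta$ and $k/p\to\epsilon$. These methods have the same phase boundary as the LASSO, but their ranking depends on both $F$ and $\delta$. The discussion in [14] notes two obstacles to using this information: $F$ is unknown, and the design need not be Gaussian.

We ask whether both obstacles can be removed together. For an arbitrary design, can one do as well as a statistician who has been told $F$?

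For fixed $p$, the classical solution is to estimate $F$ from residuals. When $p$ is proportional to $n$, each residual contains a nonnegligible combination of the other errors. For a general design this combination need not be Gaussian, and its law again depends on $F$. Cross-validation measures the error at deleted rows, which differs from the in-sample error unless the leverages vanish.

We show that the answer is governed by the condition

$$n>p+k.$$

Under the assumptions on the errors in Section 2.1, the following hold for every design when $\delta>1+\epsilon$.

- The law $F$ can be estimated consistently (Theorem 2.1).
- One can match the best of any $e^{o(n)}$ estimators applied to slightly perturbed responses (Theorem 2.2). This covers choosing among the LASSO, $l_1$-LAD and $l_1$-Huber over grids of tuning parameters.
- One estimator attains, for all $F$ in the family, the minimax risk of an oracle who knows $F$ and sees slightly perturbed responses (Theorem 3.1).

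When $\delta<1+\epsilon$, each statement fails for some design and some family of errors (Theorem 3.2).

### 1.2. Related work

Adaptation in fixed dimension goes back to Stein [24], Stone [25] and Bickel [6]. Recent work treats optimal convex losses [13] and finite-sample guarantees [9].

In the proportional regime with random designs, the risk of M-estimators [11, 14], the best convex loss [4] and the Bayes risk [3] have been calculated for a given $F$. Bellec [5] estimates the risk of smooth penalized M-estimators under Gaussian designs. The failure of the empirical law of the residuals in high dimensions is studied in [7, 18]. The closest precedent for Theorem 2.1 is El Karoui and Purdom [12], who deconvolve a Gaussian component from prediction residuals. That approach needs designs for which the component is asymptotically Gaussian.

Our estimating equation is a form of Kotlarski's identity [16], which has been extended to panel data [2]. Leverages below $1/2$ are a familiar condition in variance estimation with many covariates [8], and they correspond to the end point $\epsilon=1$, $\delta=2$ of our boundary. We know of no earlier adaptation theorem for all designs in the proportional regime. The sources of our other tools are given in Section 3.4.

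## 2. Asymptotic behavior of the adaptive estimator

### 2.1. Setting

Write $\varphi_F$ for the characteristic function of $F$ and $\sigma^2$ for its variance.

**Assumption 1.** $n/p\to\delta\in(0,\infty)$ and $k/p\to\epsilon\in(0,1]$, with $k\le p$.

**Assumption 2.** $X$ is nonrandom and $\|\beta\|_0\le k$.

**Assumption 3.** $F$ belongs to a known, weakly closed family $\mathcal K$ of mean-zero laws. For some $\gamma\in(0,1]$ we have $\sup_{G\in\mathcal K}\int|x|^{2+\gamma}\,dG<\infty$. For each $G\in\mathcal K$, $\varphi_G$ has no real zero.

Such a family is compact in the Wasserstein metric $W_2$. An example is the set of all centered laws obeying a given moment bound and $|\varphi_G|\ge b$, for a given positive function $b$. Normal, Laplace, logistic, Student and gamma laws, and normal scale mixtures, all have zero-free characteristic functions. The uniform law does not. We assume neither symmetry nor a density.

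The target is $\theta=X\beta$, and the loss is

$$\ell(\hat\theta)=n^{-1}\|\hat\theta-\theta\|^2 .$$

Estimators may be randomized. Projection onto the column space of $X$ puts any estimator in the form $X\hat\beta$ without increasing its loss. The word *uniformly* means uniformly over all $X$, $\beta$ and $F$ allowed above.

### 2.2. Estimation of the error law

Suppose $\delta>1+\epsilon$. We estimate

$$g_F(t)=\frac{E\,w_1e^{itw_1}}{\varphi_F(t)},$$

which determines $F$ because $\varphi_F(t)=\exp(i\int_0^tg_F)$.

*Step 1: splitting the rows.* Let $Q$ project onto the orthogonal complement of the column space of $X$, and let $r\ge n-p$ be its rank. The restricted invertibility theorem [23, Theorem 2] gives, for each $\alpha\in(0,1)$, a set $J$ with

$$|J|\ge\lfloor\alpha^2r\rfloor,\qquad Q_{JJ}\succeq(1-\alpha)^2(r/n)I.$$

Take $\alpha$ with $\alpha^2(\delta-1)>\epsilon$. Then, for a constant $c_0>0$ and all large $n$,

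$$|J|-k\ge c_0n,\qquad Q_{JJ}\succeq c_0I.\tag{2.1}$$

Put $A=Q_{JJ}^{-1}Q_{J\cdot}$. We have $AX=0$ and $AA^T=Q_{JJ}^{-1}$, and the columns of $A$ indexed by $J$ form the identity. Hence

$$R:=Ay=Aw=w_J+e,\qquad \|A\|^2\le1/c_0,\tag{2.2}$$

where $e$ depends only on $w_{J^c}$. Let $\varphi_j(t)=Ee^{itR_j}$.

*Step 2: centering.* Let $\eta_n=(\log n)^{-1/4}$. The *type* of a row of $A$ consists of two items:

- the multiset of its entries larger than $\eta_n$ in absolute value, each rounded to a multiple of $\eta_n^2$;
- the sum of squares of its other entries, rounded to a multiple of $\eta_n$.

Let $\hat\varphi_j(t)$ be the average of $e^{itR_l}$ over the rows $l$ with the same type as row $j$.

*Step 3: drawing a support.* For $|S|=k$, let $B_S$ project $\mathbb R^J$ onto the orthogonal complement of the columns of $X_{J,S}$. Put $\Lambda=(\log\log n)^{1/2}$ and draw $\tau$ with $\log\tau$ uniform on $[0,\Lambda]$. Then draw $\hat S$ with probabilities

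$$\pi(S)\propto\exp(-\|B_Sy_J\|^2/\tau).\tag{2.3}$$

Set $B=B_{\hat S}$, and let $\psi$ denote clipping to $[-\sqrt\tau,\sqrt\tau]$.

*Step 4: fitting.* Define

$$\hat N(t)=\frac1n\sum_{j\in J}\psi\big((By_J)_j\big)\big(e^{itR_j}-\hat\varphi_j(t)\big)\overline{\hat\varphi_j(t)},\qquad \hat D(t)=\frac1n\sum_{j\in J}B_{jj}|\hat\varphi_j(t)|^2 .$$

Put $\hat g=\hat N/\hat D$, with $\hat g=0$ where $\hat D=0$. Let

$$d(g,g')=\int\min(1,|g(t)-g'(t)|)\,e^{-|t|}\,dt,$$

and let $\hat F$ minimize $d(\hat g,g_G)$ over $G$ in a finite $1/n$-net of $\mathcal K$.

**Theorem 2.1.** *Under Assumptions 1–3, if $\delta>1+\epsilon$, then $E\,W_2(\hat F,F)\to0$ uniformly.*

To see the idea, suppose $B$ were fixed and annihilated the signal. Then

$$E\{(By_J)_j\,e^{itR_j}\}=B_{jj}\,g_F(t)\,\varphi_j(t),$$

whatever the law of $e$. About $p$ rows are spent on forming $R$, and $k$ more on removing the signal from the remaining rows. This accounts for the condition $n>p+k$.

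### 2.3. Selection among robust estimators

For $\rho>0$, let $y^\rho=y+\sqrt\rho\,z$, where the statistician generates $z\sim N(0,I_n)$. Write $F_\rho=F*N(0,\rho)$.

**Theorem 2.2.** *Under Assumptions 1–3, suppose $\delta>1+\epsilon$. Fix $\rho>0$ and a sequence $N=N_n$ with $\log N=o(n)$. For any Borel maps $T_1,\dots,T_N:\mathbb R^n\to\mathbb R^n$, which may depend on $X$, there is an estimator $\hat\theta$ such that*

$$E\Big(\ell(\hat\theta)-\min_{a\le N}\ell\big(T_a(y^\rho)\big)\Big)_+\to0.\tag{2.4}$$

*The convergence is uniform, and also uniform over the maps.*

The maps need not be continuous, so LAD and nonconvex methods are included.

**Corollary 2.1.** *If, in addition, the maps have a common Lipschitz constant that does not depend on $n$, then (2.4) can be achieved with $y$ in place of $y^\rho$.*

This applies to the LASSO, whose fitted values are a 1-Lipschitz function of $y$.

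For particular designs, selection may be possible in a larger region. In the Gaussian model of [14] it is possible for every $\delta$.

**Proposition 2.1.** *Let $X$ have i.i.d. $N(0,1/n)$ entries independent of $w$. Suppose that $n/p\to\delta\in(0,\infty)$, that $\|\beta\|^2/n$ is bounded, and that Assumption 3 holds. Then $F$ can be estimated consistently and (2.4) can be achieved, with the expectation also taken over $X$.*

## 3. Phase transition and minimax risk

For known $F$, the minimax risk over all estimators is

$$M_n(X,F)=\inf_{\hat\theta}\ \sup_{\|\beta\|_0\le k}E_{\beta,F}\,\ell(\hat\theta).$$

### 3.1. Above the boundary

**Theorem 3.1.** *Under Assumptions 1–3, suppose $\delta>1+\epsilon$. There is an estimator $\hat\theta$, not depending on $F\in\mathcal K$, such that for every $\rho>0$*

$$\limsup_{n\to\infty}\ \sup_X\ \sup_{F\in\mathcal K}\Big\{\sup_{\|\beta\|_0\le k}E_{\beta,F}\,\ell(\hat\theta)-M_n(X,F_\rho)\Big\}\le0 .\tag{3.1}$$

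The same estimator serves for all $\rho$. The perturbation prevents the oracle from exploiting infinite precision. For example, if $F$ is discrete and $n>p$, then for almost every $X$ the vector $Qy$ determines $w$, so $M_n(X,F)=0$. On the other hand, if an $L$-Lipschitz minimax rule exists, then

$$M_n(X,F_\rho)^{1/2}\le M_n(X,F)^{1/2}+L\sqrt\rho .$$

When $L$ stays bounded, the perturbation can therefore be dropped from (3.1).

### 3.2. Below the boundary

**Theorem 3.2.** *Under Assumption 1, suppose $\delta<1+\epsilon$. There are designs $X_n$, a family $\mathcal K=\{F^+,F^-\}$ satisfying Assumption 3, two maps $T_+,T_-$, and constants $c,\rho_0>0$ with the following properties. For all large $n$, all $\rho\le\rho_0$ and all estimators $\hat F$ and $\hat\theta$:*

1. $\displaystyle\sup_{\beta,F}E\,W_2(\hat F,F)\ge c$;
2. $\displaystyle\sup_{\beta,F}E\{\ell(\hat\theta)-\min_{s=\pm}\ell(T_s(y^\rho))\}\ge c$;
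3. $\displaystyle\max_{F}\{\sup_\beta E\,\ell(\hat\theta)-M_n(X_n,F_\rho)\}\ge c$.

*Here $\beta$ ranges over $k$-sparse vectors and $F$ over $\mathcal K$.*

Thus the three tasks have the same phase boundary, $\delta=1+\epsilon$.

### 3.3. Comparison with least squares

Let $P=I-Q$ be the hat matrix and $\kappa=\operatorname{rank}(X)/n$. Least squares has risk $\sigma^2\kappa$.

**Proposition 3.1.** *In the setting of Theorem 3.1, its estimator has risk at most $\sigma^2\kappa+o(1)$ uniformly. If $F\in\mathcal K$ is not normal and $0<h<1/2$, there is $c(F,h)>0$ such that its risk is at most*

$$\sigma^2\kappa-c(F,h)\kappa^2+o(1),$$

*uniformly over $k$-sparse $\beta$ and designs with $\max_jP_{jj}\le h$.*

The gain does not rely on sparsity, since $k=p$ is allowed. The result is a high-dimensional counterpart of the theorem of Kagan, Linnik and Rao [15]: with at least three observations, the sample mean is the best equivariant estimator only for normal errors.

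### 3.4. Technical novelties

The main difficulty in Theorem 2.1 is that the support cannot be recovered for an arbitrary design. Fitting it to the data can bias the estimating equation at first order. Exponential weights [17] are stable at high temperature [19], but a high temperature also leaves more signal in the residuals. The natural bounds on these two effects offset each other. We overcome this by drawing the temperature from many scales and clipping the residuals. Since the supports have total entropy $O(n)$, most scales contribute only $o(n)$.

Theorem 2.2 combines two known ideas: validation by added noise, as in the Gaussian coupled bootstrap [20], and estimation of a loss by inverting the noise channel [21, 26]. Wiener's Tauberian theorem provides a bounded approximate inverse for non-Gaussian errors.

In Theorem 3.1, a minimax rule for a law close to $F$ need not work under $F$. We use the blowing-up method [1] to turn that rule into a subexponential list containing a good estimate, and then select from the list.

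## 4. Discussion

The line $\delta=1+\epsilon$ describes adaptation for the worst design. Proposition 2.1 shows that individual designs can be easier, and a design-by-design criterion would be of interest. We have not treated the boundary itself, errors with infinite variance, or characteristic functions with zeros.

The results are asymptotic and concern prediction loss. The draw in (2.3) and the minimax rules behind Theorem 3.1 may be expensive to compute. When $\delta>2$ one may take $k=p$ in Theorems 2.1 and 2.2, and then no support has to be drawn.

## Appendix A: Proof of Theorem 2.1

Fix $t$. Constants $C$ may depend on $t$, $c_0$ and $\mathcal K$, and all limits are uniform. We omit the argument $t$ and write $\varphi=\varphi_F(t)$.

**Lemma A.1.** *Let $A'$ be a real $|J|\times n$ matrix with $\|A'\|^2\le1/c_0$. For $b\in\mathbb C^J$, put $f(x)=\sum_jb_je^{it(A'x)_j}$. Then*

$$E|f(w)-Ef(w)|^2\le Cn^{1-\gamma/8}\|b\|^2 .$$

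*Proof.* Let $L=n^{1/8}$ and $\bar w_l=w_l1\{|w_l|\le L\}$. Since $f$ is $C\|b\|$-Lipschitz,

$$E|f(w)-f(\bar w)|^2\le C\|b\|^2nL^{-\gamma}.$$

Changing $x_l$ by at most $2L$ changes $f(x)$ by at most

$$CL\Big|\sum_jb_je^{it(A'x)_j}A'_{jl}\Big|+CL^2\sum_j|b_j|(A'_{jl})^2 .$$

The matrix with entries $(A'_{jl})^2$ has bounded row and column sums, and hence bounded norm. The squares of the last display therefore sum over $l$ to at most $CL^4\|b\|^2$. The Efron–Stein inequality gives $\operatorname{Var}f(\bar w)\le C\sqrt n\,\|b\|^2$. ∎

**Lemma A.2.** $n^{-1}\sum_{j\in J}E|\hat\varphi_j-\varphi_j|^2\le C(\log n)^{-\gamma/2}$.

*Proof.* A row has at most $C\eta_n^{-2}$ large entries. The number of types is thus at most $(C\eta_n^{-2})^{C\eta_n^{-2}}=n^{o(1)}$.

Take two rows $j,j'$ of the same type. After a permutation, their vectors of large entries are within Euclidean distance $C\eta_n$. The corresponding characteristic functions then differ by at most $C\eta_n$. For the small entries $a_l$ of either row, Taylor expansion gives

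$$\Big|\prod_l\varphi_F(ta_l)-e^{-t^2\sigma^2\sum_la_l^2/2}\Big|\le C\sum_l|a_l|^{2+\gamma}\le C\eta_n^\gamma .$$

Hence $|\varphi_j-\varphi_{j'}|\le C\eta_n^\gamma$, which bounds the bias of $\hat\varphi_j$.

Averaging within types is an orthogonal projection of rank $n^{o(1)}$. Applying Lemma A.1 to an orthonormal basis of its range bounds the total variance by $n^{1-\gamma/8+o(1)}$. ∎

The next lemma handles the dependence of $\hat S$ on the errors. Put $\zeta_j=e^{itw_j}-\varphi$ and $m=Ew_1e^{itw_1}=Ew_j\zeta_j$.

**Lemma A.3.** *Uniformly over nonrandom $b_j\in\mathbb C$ with $|b_j|\le1$,*

$$H:=\frac1n\sum_{j\in J}b_j\big\{\psi\big((By_J)_j\big)\zeta_j-mB_{jj}\big\}\to0\quad\text{in probability}.$$

*Proof.* Write $y$ for $y_J$.

*The residual is small relative to the temperature.* Let $Z(\tau)=\sum_S\exp(-\|B_Sy\|^2/\tau)$. There are at most $2^p$ supports, so $\log Z(\tau)\le n$. One of them contains the support of $\beta$, so $\log Z(1)\ge-\|w\|^2$. Moreover,

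$$\frac{d\log Z}{d\log\tau}=\sum_S\pi(S)\frac{\|B_Sy\|^2}{\tau}.$$

Integrating over $\log\tau\in[0,\Lambda]$ gives the first bound in

$$E\frac{\|By\|^2}{\tau}\le\frac{Cn}\Lambda,\qquad E\tau^{-1}\le E\tau^{-1/2}\le\frac2\Lambda .\tag{A.1}$$

The second follows from the law of $\tau$.

*Resampling one error rarely changes the support.* Let $w'$ be an independent copy of $w$, and put $d_j=w'_j-w_j$. Let $y^j$, $\pi^j$ and $Z^j$ be obtained by replacing $w_j$ with $w'_j$. Let $V_j=\sum_S(\pi(S)-\pi^j(S))_+$ be the total variation distance, and set

$$\Delta_j(S)=\frac{\|B_Sy^j\|^2-\|B_Sy\|^2}\tau=\frac{2d_j(B_Sy)_j+(B_S)_{jj}d_j^2}\tau .$$

If $Z^j\le Z$, then $\pi^j\ge\pi e^{-\Delta_j}\ge\pi(1-|\Delta_j|)$, and so $V_j\le\sum_S\pi(S)|\Delta_j(S)|$. Exchanging $w_j$ and $w'_j$ swaps $Z$ with $Z^j$ and preserves $V_j$. Therefore

$$E\sqrt\tau\,V_j\le2E\sqrt\tau\,|\Delta_j(\hat S)|.$$

By Cauchy–Schwarz and (A.1),

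$$\frac1n\sum_jE\sqrt\tau\,V_j\le C\Lambda^{-1/2}.\tag{A.2}$$

*A bounded test function.* Let $\chi(x)=\bar x/\max(1,|x|)$ for $x\in\mathbb C$. It is 1-Lipschitz and bounded by one, and $x\chi(x)=\min(|x|,|x|^2)$. It suffices to show that $E\,H\chi(H)\to0$.

Let $\chi_0(S)$ be $\chi(H)$ computed with support $S$. Let $\chi_j(S)$ be the same quantity after $w_j$ is replaced with $w'_j$. Since $\sum_l|(B_S)_{lj}|\le\sqrt n$,

$$|\chi_j(S)-\chi_0(S)|\le2|d_j|/\sqrt n+2\sqrt\tau/n .\tag{A.3}$$

Below, $\chi_0$ means $\chi_0(\hat S)$. We write $x_j\approx x_j'$ when $n^{-1}\sum_j|x_j-x_j'|\to0$.

The variable $\zeta_j$ is centered and independent of $(y^j,\tau)$. Using (A.2), (A.3) and $\tau\le e^\Lambda$, we get

$$0=E\sum_S\pi^j(S)\,\psi\big((B_Sy^j)_j\big)\chi_j(S)\,\zeta_j\approx E\,\psi\big((By^j)_j\big)\chi_0\,\zeta_j .\tag{A.4}$$

Next, consider

$$\psi\big((By)_j\big)-\psi\big((By^j)_j\big)+B_{jj}d_j .$$

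It is at most $|d_j|$ in absolute value, and it vanishes unless $|(By)_j|+|d_j|>\sqrt\tau$. By (A.1), that event has probability $O(1/\Lambda)$ on average over $j$. Together with (A.4) and Cauchy–Schwarz, this gives

$$E\,\psi\big((By)_j\big)\zeta_j\chi_0\approx E\,B_{jj}(w_j-w'_j)\zeta_j\chi_0=E\,B_{jj}w_j\zeta_j\chi_0 .$$

The equality holds because $w_j'$ is centered and independent of $(w,\tau,\hat S)$.

In the last expectation, replace $\pi$ by $\pi^j$ and $\chi_0$ by $\chi_j$. The cost is negligible on average, by (A.2), (A.3) and $E|w_j|V_j\le\sigma(EV_j)^{1/2}$. After the replacement, $w_j\zeta_j$ is independent of the other factors. Hence

$$E\,B_{jj}w_j\zeta_j\chi_0\approx m\,E\sum_S\pi^j(S)(B_S)_{jj}\chi_j(S)=m\,E\,B_{jj}\chi_0 .$$

Multiplying by $b_j/n$ and summing over $j$ gives $E\,H\chi(H)\to0$. ∎

*Proof of Theorem 2.1.* We have $|\psi|\le e^{\Lambda/2}=(\log n)^{o(1)}$. By Lemma A.2, replacing $\hat\varphi_j$ with $\varphi_j$ changes $\hat N$ and $\hat D$ by $o_P(1)$. Decompose

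$$e^{itR_j}-\varphi_j=e^{ite_j}\zeta_j+\varphi\,(e^{ite_j}-Ee^{ite_j}).$$

The vector $e$ is independent of $(w_J,\tau,\hat S)$. Conditionally on those variables, Lemma A.1 shows that the second term contributes $o_P(1)$ to $\hat N$.

For the first term, condition on $e$ and apply Lemma A.3 with $b_j=\bar\varphi_je^{ite_j}$. Then use Lemma A.1 again to replace $e^{ite_j}$ by its mean $\varphi_j/\varphi$. This gives

$$\hat N=\frac mn\sum_jB_{jj}\bar\varphi_je^{ite_j}+o_P(1)=g_F(t)\hat D+o_P(1).$$

By compactness of $\mathcal K$ and the bound $|\varphi_F(u)|\ge1-\sigma^2u^2/2$, we have $|\varphi_F(u)|\ge e^{-Cu^2}$ for $|u|\le|t|/\sqrt{c_0}$. Therefore

$$|\varphi_j|=\prod_l|\varphi_F(tA_{jl})|\ge e^{-C}.\tag{A.5}$$

Since $\operatorname{tr}B\ge c_0n$ by (2.1), $\hat D$ is bounded away from zero with probability tending to one. Thus $\hat g(t)-g_F(t)\to0$ in probability.

Dominated convergence, along an arbitrary sequence of $(X,\beta,F)$, gives $E\,d(\hat g,g_F)\to0$ uniformly. The map $G\mapsto g_G$ is continuous and injective on the compact set $\mathcal K$, so both it and its inverse are uniformly continuous. It follows that $d(g_{\hat F},g_F)\le2d(\hat g,g_F)+o(1)$, and then that $E\,W_2(\hat F,F)\to0$. ∎

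## Appendix B: Proofs of Theorem 2.2, Corollary 2.1 and Proposition 2.1

Put $v=\sqrt\rho\,z$ and $u=w+v$, so that $y^\rho=\theta+u$. The vector $v$ is observed. Call a bounded function $K$ *$\xi$-accurate for $F$* if

$$E\big|u_1-E\{K(v_1)\mid u_1\}\big|<\xi .$$

**Lemma B.1.** *For every $\xi>0$ there are $r>0$ and a finite set of bounded functions with the following property. For each $G\in\mathcal K$, one of them, denoted $K_G$, is $\xi$-accurate for every $F\in\mathcal K$ with $W_2(F,G)\le r$.*

*Proof.* Let $\phi_\rho$ be the $N(0,\rho)$ density and $f=\phi_\rho*F$. The expectation in the definition equals

$$\int\big|xf(x)-((K\phi_\rho)*F)(x)\big|\,dx.\tag{B.1}$$

Wiener's theorem [22, Chapter 9] states that the translates of an integrable function with a zero-free Fourier transform span a dense subspace of $L^1$. It applies to $f$. Hence $xf(x)$ is an $L^1$ limit of functions $h*F$ with $h\in L^1$. We may take $h$ continuous and compactly supported, and then $K=h/\phi_\rho$ is bounded. So every $F\in\mathcal K$ has a $\xi$-accurate $K$.

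For fixed $K$, (B.1) is continuous in $F\in\mathcal K$, by continuity of translation in $L^1$ and the moment bound. The sets on which the various $K$ are $\xi$-accurate thus form an open cover of $\mathcal K$. Take a finite subcover and apply Lebesgue's number lemma. ∎

*Proof of Theorem 2.2.* Fix $\eta>0$. Choose $L$ such that $Eu_1^21\{|u_1|>L\}\le\eta$ throughout $\mathcal K$. Apply Lemma B.1 with $\xi=\eta/L$.

Let $D_a$ be the vector $y^\rho-T_a(y^\rho)$, clipped coordinatewise to $[-L,L]$. Checking each coordinate shows that

$$\ell(y^\rho-D_a)=\frac{\|u-D_a\|^2}n\le\ell\big(T_a(y^\rho)\big)+\frac1n\sum_ju_j^21\{|u_j|>L\}.\tag{B.2}$$

Let $\hat a$ minimize $\|D_a\|^2-2\langle D_a,K_{\hat F}(v)\rangle$, where $K_{\hat F}$ acts coordinatewise. Put $\hat\theta=y^\rho-D_{\hat a}$. Then

$$\ell(\hat\theta)-\min_a\ell(y^\rho-D_a)\le\frac4n\max_a|\langle D_a,u-K_{\hat F}(v)\rangle|.\tag{B.3}$$

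Fix a member $K$ of the finite set that is $\xi$-accurate for $F$, and write $\bar K_j=E\{K(v_j)\mid u_j\}$. By Chebyshev's inequality,

$$\frac1n\max_a|\langle D_a,u-\bar K\rangle|\le\frac Ln\sum_j|u_j-\bar K_j|\le\eta+o_P(1).$$

Given $u$, the $D_a$ are fixed, and the variables $\bar K_j-K(v_j)$ are independent, centered and bounded. Hoeffding's maximal inequality gives

$$\frac1nE\max_a|\langle D_a,\bar K-K(v)\rangle|\le CL\|K\|_\infty\sqrt{\frac{\log2N}n}\to0 .$$

Because the set is finite, these bounds hold simultaneously for all such $K$. By Theorem 2.1, $K_{\hat F}$ is one of them with probability tending to one. So the left side of (B.3) is at most $4\eta+o_P(1)$.

That left side is also bounded by $2\|u\|^2/n+2L^2$, which is uniformly integrable. With (B.2), the left side of (2.4) is at most $5\eta+o(1)$ uniformly. Now let $\eta\to0$ sufficiently slowly. ∎

*Proof of Corollary 2.1.* Add the identity to the list, and let $L_0\ge1$ be a common Lipschitz constant. Then $\ell_0=\min_a\ell(T_a(y))$ is at most $\|w\|^2/n$, and

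$$\min_a\ell\big(T_a(y^\rho)\big)\le\big(\ell_0^{1/2}+L_0\|v\|/\sqrt n\big)^2 .$$

The expected excess over $\ell_0$ is $O(\sqrt\rho)$. Apply Theorem 2.2 and let $\rho\to0$ sufficiently slowly. ∎

*Proof of Proposition 2.1.* Put $s=\|\beta\|^2/n$ and use the moment estimator (cf. [10])

$$\hat s=n^{-1}\{\|X^Ty\|^2-(p/n)\|y\|^2\}.$$

By rotation invariance we may suppose that $y=\sqrt s\,x+w$, where $x/\sqrt n$ is the first column of $X$. The other columns are independent of $y$, so

$$\hat s=\Big(\frac{\langle x,y\rangle}n\Big)^2+\frac{\|y\|^2}n\cdot\frac{\chi^2_{p-1}-p}n=s+o_P(1).$$

The $y_j$ are i.i.d. with law $F_s$. Hence $e^{\hat st^2/2}n^{-1}\sum_je^{ity_j}$ is consistent for $\varphi_F(t)$. Minimum-distance fitting, as at the end of Appendix A, gives a consistent $\hat F$. The proof of Theorem 2.2 uses only this consistency and the independence of $X$ from $(w,z)$. ∎

## Appendix C: Proof of Theorem 3.1

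**Lemma C.1.** *Fix $c,\rho>0$ and a sequence $r_n\to0$. Let $F,G\in\mathcal K$ satisfy $W_2(F,G)\le r_n$, and let $\mathcal A\subset\mathbb R^n$ be a Borel set with $G_{2\rho}^{\otimes n}(\mathcal A)\ge c$. Put $q(x)=\Pr(x+\sqrt\rho\,z'\in\mathcal A)$, where $z'\sim N(0,I_n)$. If $u\sim F_\rho^{\otimes n}$, then*

$$n^{-1}\log q(u)\to0$$

*in probability, uniformly over $F$, $G$ and $\mathcal A$.*

*Proof.* Couple $u$ with $u'\sim G_\rho^{\otimes n}$ so that $E\|u-u'\|^2\le nr_n^2$. Since $Eq(u')\ge c$, we have $\Pr\{q(u')\ge c/2\}\ge c/2$. For a large constant $C$, the compact set

$$\mathcal B=\Big\{x:\ q(x)\ge c/2,\ \sum_j|x_j|^{2+\gamma}\le Cn\Big\}$$

therefore contains $u'$ with probability at least $c/4$.

Let $D$ be the Hamming distance from $u'$ to $\mathcal B$. The Efron–Stein inequality gives $\operatorname{Var}D\le n$. As $\Pr(D=0)\ge c/4$, it follows that $ED\le2\sqrt{n/c}$. For a point $x\in\mathcal B$ at Hamming distance $D$ from $u'$, Hölder's inequality gives

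$$\|u'-x\|^2\le D^{\gamma/(2+\gamma)}\Big(\sum_j|u'_j-x_j|^{2+\gamma}\Big)^{2/(2+\gamma)}=o_P(n).$$

Hence $\|u-x\|^2=o_P(n)$. Finally, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$c^2/4\le q(x)^2\le q(u)\exp(\|u-x\|^2/\rho).\qquad∎$$

*Proof of Theorem 3.1.* Fix $\rho,\eta>0$. By compactness, there is $r_n\to0$ such that $\mathcal K$ is a union of at most $n$ sets $\mathcal K_b$ of diameter at most $r_n$. For each $b$, choose $G^b\in\mathcal K_b$ and a rule $T_b$ whose maximum risk under errors $G^b_{2\rho}$ is at most

$$\inf_{G\in\mathcal K_b}M_n(X,G_{2\rho})+1/n.$$

By Jensen's inequality, $T_b$ may be taken nonrandomized.

Suppose $F\in\mathcal K_b$, and put $M=M_n(X,F_{2\rho})+1/n$. The identity rule shows that $M\le\sigma^2+2\rho+1$. By Markov's inequality, the set

$$\mathcal A=\{x:\ \ell(T_b(\theta+x))\le M+\eta\}$$

has probability at least $\eta/(M+\eta)$ under errors $G^b_{2\rho}$. Lemma C.1 therefore supplies a sequence $\lambda_n\to0$, not depending on $X$, $\beta$ or $F$, such that $q(u)\ge e^{-n\lambda_n}$ with probability tending to one uniformly.

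Generate independent $z^a\sim N(0,I_n)$ for $a\le\lceil ne^{n\lambda_n}\rceil$. Take as candidates the identity and all the maps

$$x\mapsto T_b(x+\sqrt\rho\,z^a).$$

There are $e^{o(n)}$ of them. When $q(u)\ge e^{-n\lambda_n}$, the conditional probability that no $u+\sqrt\rho\,z^a$ lies in $\mathcal A$ is at most $e^{-n}$. So the smallest loss among the candidates at $y^\rho$ is at most $M+\eta$ with probability tending to one. It is always at most $\|u\|^2/n$, which is uniformly integrable.

Apply Theorem 2.2 conditionally on the $z^a$. The resulting estimator has risk at most $M_n(X,F_{2\rho})+\eta+o(1)$ uniformly.

Finally, let $\rho$ and $\eta$ tend to zero sufficiently slowly. The function $\rho\mapsto M_n(X,F_\rho)$ is nondecreasing, because the oracle can add noise. Hence (3.1) holds for every fixed $\rho>0$. ∎

## Appendix D: Proof of Theorem 3.2

*The design.* Since $\delta<1+\epsilon\le2$, we can choose $\mu$ with

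$$(\delta-1)_+<\mu<\min(\epsilon,\delta/2).$$

Put $m=\lfloor\mu p\rfloor$. Divide the rows into $m$ pairs and $n-2m$ singletons. Let $X_n$ have one indicator column for each of these $n-m$ groups. For large $n$ we have $n-m\le p$, and we let the remaining columns be zero.

*The errors.* For a small $q>0$, let $F^+$ put masses $1-3q$, $2q$ and $q$ at $0$, $-1$ and $2$. Let $F^-$ be its reflection. Both laws have mean zero, variance $6q$ and first absolute moment $4q$, and $|\varphi_{F^\pm}|\ge1-6q$. Below, $C$ is an absolute constant.

*Upper bound for the oracle.* On singletons, $T_+$ returns the observation. On a pair, it rounds the difference of the two observations to the nearest integer. If the result is $2$, $-2$, $-1$ or $1$, it subtracts $(2,0)$, $(0,2)$, $(-1,0)$ or $(0,-1)$, respectively. Otherwise it subtracts nothing. Put $T_-(x)=-T_+(-x)$.

Under $F^s$, the rule $T_s$ identifies the two errors in a pair except in two cases. Either both errors are nonzero, or the added noise moves the difference by at least $1/2$. These cases have total probability at most $9q^2+8\rho$. Thus, for every $\beta$,

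$$E_{\beta,F^s}\,\ell\big(T_s(y^\rho)\big)\le6q\,\frac{n-2m}n+C(q^2+\rho).\tag{D.1}$$

The same bound holds for $M_n(X_n,F^s_\rho)$.

*A prior that hides the error law.* Choose the sign $s$ uniformly, and draw the errors from $F^s$. Give the pairs independent means that are uniform on $\{1,\dots,n^2\}$. On each singleton, independently, put $\theta_j=\tilde w_j+b_j$. Here $\tilde w_j\sim F^{-s}$, while $b_j$ is zero with probability $1-\sqrt q$ and is otherwise uniform on $\{\pm1,\pm2\}$.

Take $q$ so small that $\mu+\delta(3q+\sqrt q)<\epsilon$. Then $\beta$ is $k$-sparse with probability tending to one.

Now modify the experiment so that, in each pair, the second observation rather than the mean is uniform on $\{1,\dots,n^2\}$ and independent of $(s,w)$. This changes the joint law by at most $2m/n^2$ in total variation.

In the modified experiment, the data consist of these uniform variables, the differences of errors within pairs, and the singleton values $w_j+\tilde w_j+b_j$. Their joint law is the same for both signs. So the data are independent of $s$, and every $\hat F$ is at distance at least $W_2(F^+,F^-)/2$ from $F^s$ with probability at least $1/2$. This proves part 1.

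*Lower bound on the risk.* We may clip $\hat\theta_j$ to $[y_j-2,y_j+2]$ without increasing its loss. The loss is then bounded, so the modification and the event that $\beta$ is not $k$-sparse affect the Bayes risk by $o(1)$.

Consider a pair with errors $(w_1,w_2)$. The map $(w_1,w_2)\mapsto(-w_2,-w_1)$ exchanges the two error laws, preserves the difference, and reverses the sign of the average. Since $s$ is independent of the data, the average error has conditional mean zero given the data. The Bayes rule is therefore the mean of the two observations. Its squared error, summed over the pair, has expectation $6q$.

On a singleton we may reveal $s$, which can only reduce the Bayes risk. That risk is then $6q-E\{E(w_j\mid y_j)^2\}$. For small $q$, each value in $\{-2,\dots,2\}$ is taken by $y_j$ with probability at least $\sqrt q/8$. Also, $|y_j|\ge3$ forces $\theta_j\ne0$. Hence

$$E\{E(w_j\mid y_j)^2\}\le\frac{8(E|w_j|)^2}{\sqrt q}+6q\Pr(\theta_j\ne0)\le Cq^{3/2}.$$

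Every estimator therefore satisfies

$$\max_s\sup_\beta E_{\beta,F^s}\,\ell(\hat\theta)\ge6q\,\frac{n-m}n-Cq^{3/2}-o(1).\tag{D.2}$$

Take $\rho_0=q^2$. The right side of (D.2) exceeds that of (D.1) by at least $6q\mu/\delta-Cq^{3/2}-o(1)$. For small $q$ and large $n$, this is at least $3q\mu/\delta$. Parts 2 and 3 follow. ∎

## Appendix E: Proof of Proposition 3.1

Least squares shows that $M_n(X,F_\rho)\le(\sigma^2+\rho)\kappa$. With (3.1), this proves the first assertion.

For the second, write $g_F(t)=it\{\sigma^2+a(t)\}$. The function $a$ is continuous with $a(0)=0$, and it is not identically zero because $F$ is not normal. Put

$$b=\sqrt{h/(1-h)}<1,\qquad\omega(s)=\max_{|x|\le s}|a(x)|.$$

If $\omega(bs)=\omega(s)$ for every $s$, iteration would give $\omega\equiv0$. So $\omega(bs)<\omega(s)$ for some $s$. A point $t$ at which $\omega(s)$ is attained satisfies $t\ne0$ and $|a(t)|>\omega(b|t|)$.

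Now let the errors have law $F_\rho$ with $\rho\le1$. This replaces $\sigma^2$ by $\sigma^2+\rho$ and leaves $a$ unchanged. Put $h_j=P_{jj}$ and

$$U_j=\frac{(Qy)_j}{1-h_j}=w_j+\sum_{l\ne j}c_lw_l,\qquad c_l=-\frac{P_{jl}}{1-h_j}.$$

We have $\sum_{l\ne j}c_l^2=h_j/(1-h_j)\le b^2$ and

$$(Pw)_j=h_jw_j-(1-h_j)\sum_{l\ne j}c_lw_l.$$

It follows that

$$\alpha_j:=E\,(Pw)_je^{itU_j}=it\,Ee^{itU_j}\Big\{h_ja(t)-(1-h_j)\sum_{l\ne j}c_l^2\,a(tc_l)\Big\}.$$

The expression in braces has modulus at least $h_j\{|a(t)|-\omega(b|t|)\}$. As in (A.5), $|Ee^{itU_j}|$ is bounded below. Thus $|\alpha_j|^2\ge c\,h_j^2$, where $c=c(F,h)>0$ does not depend on $\rho$.

The oracle may estimate $\theta_j$ by $(Py)_j-\operatorname{Re}(\bar\alpha_je^{itU_j})$. For every $\beta$, this has mean square error at most $(\sigma^2+\rho)h_j-|\alpha_j|^2$. Since $n^{-1}\sum_jh_j^2\ge\kappa^2$,

$$M_n(X,F_\rho)\le(\sigma^2+\rho)\kappa-c\kappa^2 .$$

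Apply (3.1) and let $\rho\to0$. ∎
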